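# Experts with Hidden Geometry and Hyperbolic Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract**

An online linear program can be handed to an experts algorithm by making each vertex of the polytope an expert. The algorithm then sees what every vertex costs, but not where it lies. We ask whether its regret can still be bounded, as that of gradient descent is, using only the diameter of the polytope and the length of the gradients. It can. With both normalized to one, the best possible bound over $T$ rounds is $(\pi/\sqrt2+o(1))\,T/\ln T$. It is attained by a variant of fictitious play that discounts the past hyperbolically. When there are only $N$ vertices, the best possible bound is of order
$$\min\left\{\frac{T}{\ln T},\ \ \ln N+\frac{\sqrt{T\ln N}}{\ln\ln N}\right\}.$$
Hyperbolic fictitious play is also universally consistent in every bounded game, finite or infinite, whose sequential Rademacher complexity is sublinear.

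**Keywords:** online algorithms, expert advice, fictitious play

## 1 Introduction

A factory manager must choose one of many production plans each week. At the end of the week, an accountant tells her what each plan would have cost. Every plan is really a list of quantities, and its cost is the inner product of that list with the week's prices. But she sees neither quantities nor prices, only totals. Does the structure behind the totals help her?

If she could see the structure, she could run Zinkevich's Greedy Projection [19]. Its regret is $O(\|F\|\,\|\nabla c\|\sqrt T)$, where $\|F\|$ is the diameter of the set of plans and $\|\nabla c\|$ bounds the length of the price vectors. Neither the number of plans nor the dimension appears. With totals alone she can run an experts algorithm, as in Algorithm 5 of [19], and obtain regret of order $\sqrt{T\ln N}$ for $N$ plans. Zinkevich points out that these two guarantees cannot be compared, since the diameter does not control the number of vertices.

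This leaves open whether the number of vertices has to appear. *Is there an experts algorithm whose regret is sublinear uniformly over all polytopes of a given diameter, although it is never shown the polytope?*

We show that there is, and we find the exact price of not seeing the polytope: $\sqrt T$ becomes $T/\ln T$. The algorithm gives the event of $s$ rounds ago the weight $1/s$. It uses these weights once to choose a best response to past costs, and once more to mix its past best responses. It needs no regularizer, perturbation or learning rate.

Section 2.1 proves the upper bound. Section 2.2 shows that no experts algorithm improves even its leading constant, and Section 2.3 gives the optimal rate for every number of vertices. Section 3 treats repeated games with no Euclidean structure. Section 4 shows that a well-chosen prior does not rescue exponential weights, and Section 5 discusses earlier work.

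## 2 Experts with Hidden Geometry

**Definition 1** *In each round $t$, an **experts algorithm** chooses a distribution $p^t$ on $\{1,\dots,N\}$ and then observes costs $c^t(1),\dots,c^t(N)$. It pays $\ell_t=\sum_i p^t(i)c^t(i)$. Its **regret** is*
$$R(T)=\sum_{t=1}^T\ell_t-\min_i\sum_{t=1}^Tc^t(i).$$

**Definition 2** *A **hidden geometry** for a cost sequence consists of points $v_1,\dots,v_N$ and vectors $g^1,\dots,g^T$, in a Euclidean space of any finite dimension, with $c^t(i)=g^t\cdot v_i$. We write $F$ for the convex hull of the points, $\|F\|$ for its diameter, and $\|\nabla c\|=\max_t\|g^t\|$.*

**Definition 3** *The **value** $V(T,N)$ is the infimum, over experts algorithms, of the worst expected regret on cost sequences that have a hidden geometry with $\|F\|\le1$ and $\|\nabla c\|\le1$.*

In Definition 3 the algorithm may know $T$ and $N$, may randomize, and has unlimited computation. Three observations will be useful.

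1. Requiring the $v_i$ to be distinct vertices of $F$ would not change the value. The points $(\sqrt{1-\delta}\,v_i,\sqrt{\delta/2}\,e_i)$ are the vertices of a simplex of diameter at most one. With the vectors $(g^t,0)$ they give the original costs multiplied by $\sqrt{1-\delta}$, and $\delta>0$ is arbitrary.
2. $V$ is nondecreasing in both arguments, since we can append zero costs and duplicate experts.
3. In lower bounds we may assume that $p^t$ is a deterministic function of past costs. Replacing $p^t$ by its mean over the algorithm's coins preserves the expected regret on every fixed sequence.

**Algorithm 1 (Hyperbolic Fictitious Play)** *Fix weights $w_1>0$ and $w_2,w_3,\ldots\ge0$, by default $w_s=1/s$. Let $W_t=w_1+\dots+w_t$ and $W_0=0$. In round 1, play an arbitrary expert $a_1$. In each round $t\ge2$:*

1. *Compute a **leader***
$$a_t\in\operatorname*{argmin}_i\ \sum_{k<t}w_{t-k}\,c^k(i).$$
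2. *For each $k<t$, put probability $w_{t-k}/W_{t-1}$ on $a_k$.*

### 2.1 Analyzing the Regret of the Algorithm

Write $H_m=1+\frac12+\dots+\frac1m$ and $H_0=0$, so that $H_{m-1}\ge\ln m$.

**Theorem 1** *With $w_s=1/s$, for every hidden geometry and every $T\ge2$,*
$$R(T)\le\frac{\pi+2}{\sqrt2}\,\|F\|\,\|\nabla c\|\,\frac{T}{\ln T}.$$
*If $T\ge3$ is known, take $m=\lceil T/\ln T\rceil$ and $w_s=\max\{1/s-1/m,\,0\}$. Then*
$$R(T)\le\frac{\|F\|\,\|\nabla c\|}{\sqrt2}\cdot\frac{\pi T+m}{H_m-1}=\left(\frac{\pi}{\sqrt2}+o(1)\right)\|F\|\,\|\nabla c\|\,\frac{T}{\ln T}.$$

The algorithm pays later costs on earlier leaders, while the leaders are chosen to do well on earlier costs. The difference between these two quantities is
$$Q=\sum_{1\le k<t\le T}w_{t-k}\left(c^t(a_k)-c^k(a_t)\right).$$
The weights in $Q$ total about $T\ln T$, but antisymmetry will force $Q=O(T)$.

Our first lemma uses no geometry. It also holds for infinitely many experts, with infima in place of minima.

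**Lemma 1** *Suppose all costs lie in $[-b,b]$, and each leader minimizes its objective to within an additive error $\delta\ge0$. Then*
$$W_{T-1}R(T)\le Q+2b\sum_{s<T}s\,w_s+\delta T.$$

**Proof:** For any expert $i$,
$$\sum_tW_{t-1}\ell_t=\sum_{k<t}w_{t-k}c^t(a_k)=Q+\sum_{k<t}w_{t-k}c^k(a_t)\le Q+\delta T+\sum_kW_{T-k}c^k(i),$$
where the middle sums run over pairs $k<t$. Now raise every coefficient $W_{t-1}$ on the left, and every coefficient $W_{T-k}$ on the right, to $W_{T-1}$. On each side the coefficients grow by $\sum_{s<T}s\,w_s$ in total. Each side therefore changes by at most $b$ times this amount. ∎

The second ingredient is Hilbert's inequality with Schur's constant [10, Theorem 294]. The vector form follows by applying it to each coordinate.

**Lemma 2 (Hilbert's Inequality)** *For Euclidean vectors $y_1,\dots,y_K$, the vectors $h_t=\sum_{k\ne t}y_k/(t-k)$ satisfy*
$$\sum_{t=1}^K\|h_t\|^2\le\pi^2\sum_{k=1}^K\|y_k\|^2.$$

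**Proof (of Theorem 1):** By Jung's theorem, $F$ lies in a ball of radius $\|F\|/\sqrt2$. Translating $F$ adds a constant to all the costs in each round, which affects neither the leaders nor the regret. So we center this ball at the origin. All costs then lie in $[-b,b]$, where $b=\|F\|\,\|\nabla c\|/\sqrt2$.

Let $w_s=1/s$, and apply Lemma 2 to $y_k=v_{a_k}$. By Cauchy–Schwarz,
$$Q=\sum_{t\ne k}\frac{g^t\cdot y_k}{t-k}=\sum_tg^t\cdot h_t\le\pi bT.\tag{1}$$
Lemma 1 gives $H_{T-1}R(T)\le(\pi+2)bT$, which is the first bound.

For the second bound, cut the integers into blocks of length $m$ at a uniformly random offset. Two rounds at distance $s\ge1$ share a block with probability $\max\{1-s/m,0\}=s\,w_s$. Hence $Q$ is the expected sum of $g^t\cdot y_k/(t-k)$ over the pairs $t\neq k$ that share a block. Inequality (1) used only the lengths of the vectors, so it applies within each block, and again $Q\le\pi bT$. Finally, $W_{T-1}=H_m-1$ and $\sum_ss\,w_s=(m-1)/2$. Lemma 1 gives the result. ∎

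### 2.2 Regret with Arbitrarily Many Vertices

Algorithm 1 learns about the experts only through one minimization per round. One might expect to do better by studying all their costs. To leading order, this gains nothing.

**Theorem 2** *As $T\to\infty$,*
$$\sup_NV(T,N)=\left(\frac{\pi}{\sqrt2}+o(1)\right)\frac{T}{\ln T}.$$

Theorem 1 is the upper bound, and Appendix A proves the lower bound. Thus an average regret of $\epsilon$ takes $O(1/\epsilon^2)$ rounds when the polytope is visible, and $\exp((\pi/\sqrt2+o(1))/\epsilon)$ rounds when it is hidden.

### 2.3 Regret with a Limited Number of Vertices

For arbitrary bounded costs, the optimal regret is of order $\min\{T,\sqrt{T\ln N}\}$ [6]. The next theorem says how much a hidden geometry improves on this.

**Theorem 3** *For all $T\ge2$ and $N\ge16$, with absolute implied constants,*
$$V(T,N)=\Theta\left(\min\left\{\frac{T}{\ln T},\ \ \ln N+\frac{\sqrt{T\ln N}}{\ln\ln N}\right\}\right).$$

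There are three regimes:

| Number of vertices | Order of the optimal regret |
|---|---|
| $\ln N\le T/\ln^2T$ | $\sqrt{T\ln N}/\ln\ln N$ |
| $T/\ln^2T\le\ln N\le T/\ln T$ | $\ln N$ |
| $T/\ln T\le\ln N$ | $T/\ln T$ |

In particular, over a long horizon a hidden geometry is worth a factor of order $\ln\ln N$. Appendix B proves the theorem. The upper bound uses a second algorithm, in which hyperbolic averages predict the costs of clusters of experts.

## 3 Hyperbolic Fictitious Play in Games

### 3.1 Repeated Games

Let the player have actions $A$, the environment have actions $Y$, and the utility be $u:A\times Y\to[-1,1]$. Both sets may be infinite, with the usual measurability assumptions. We run Algorithm 1 with $w_s=1/s$ on the costs $c^t=-u(\cdot,y_t)$, where $y_t$ is the environment's action. Exact leaders need not exist, so we allow an additive error of one.

The resulting behavior depends only on the environment's past actions. In the terminology of [19], it is self-oblivious.

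**Definition 4** *A behavior is **universally consistent** if for each $\epsilon>0$ there is a $T_0$ with the following property. Against every environment, with probability at least $1-\epsilon$, the regret of the realized actions is at most $\epsilon T$ for all $T>T_0$.*

**Definition 5** *The **sequential Rademacher complexity** [18] of the game is*
$$\rho(n)=\sup\ \mathbf E\left[\sup_{a\in A}\sum_{j=1}^n\sigma_j\,u(a,y_j)\right].$$
*Here the $\sigma_j$ are independent uniform signs, and the outer supremum is over all ways of choosing $y_j\in Y$ as a function of $\sigma_1,\dots,\sigma_{j-1}$.*

### 3.2 Universal Consistency

**Theorem 4** *In every game, for every sequence $y_1,\dots,y_T$ with $T\ge2$, the mixed actions of Hyperbolic Fictitious Play satisfy*
$$\frac{R(T)}T\le\frac{4\rho(\lceil\log_2T\rceil)+18}{\log_2T}.$$

Call a game **reversible** if for each $y$ there is a $y'$ with $u(\cdot,y')=-u(\cdot,y)$. Linear games over the unit balls of a normed space and its dual are reversible. So is binary prediction with arbitrary labels, scored $\pm1$.

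**Corollary 1** *If $\rho(n)/n\to0$, Hyperbolic Fictitious Play is universally consistent. In a reversible game, it is universally consistent whenever any behavior is.*

Appendix C proves both statements. It also shows that the rate in Theorem 4 cannot be improved in general by a player who learns about the game only from the payoffs of past rounds.

## 4 Revisiting Old Conversions

### 4.1 Weighting the Vertices

Section 4.1 of [19] suggests that an experts algorithm might do better if its initial weights were spread evenly over the polytope instead of over its vertices. For exponential weights with a fixed learning rate, this cannot give a sublinear bound in terms of the diameter, even if the weights and the rate are chosen after seeing the polytope.

**Proposition 1** *Let $F$ be the standard simplex with $N\ge2e^T$ vertices. Fix any prior $\nu$ and any $\eta\ge0$, and let $p^t(i)\propto\nu(i)\exp(-\eta\sum_{k<t}c^k(i))$. Some sequence of unit vectors $g^t$ causes regret at least $T/12-1$.*

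**Proof:** Choose $i$ with $\nu(i)\le1/N$. Let $g^t=-e_i$ if $p^t(i)<1/2$, and $g^t=e_i$ otherwise. Until $p^t(i)$ first reaches $1/2$, each round adds at least $1/2$ to the regret against $i$. If it does reach $1/2$, then $e^{\eta T}/N\ge1/2$, so $\eta\ge1$.

From then on, the log-odds of $i$ alternate between some $x\in[0,\eta)$ and $x-\eta$. Each pair of rounds adds $\phi(x)-\phi(x-\eta)$ to the regret, where $\phi(x)=1/(1+e^{-x})$. The interval $[x-\eta,x]$ contains a unit subinterval of $[-1,1]$, on which $\phi'>1/6$. So each pair adds at least $1/6$. An unpaired last round subtracts at most $1/2$. ∎

### 4.2 From Linear to Convex Costs

The Exact conversion of [19] extends Theorem 1 to differentiable convex costs $f^t$ on any compact convex set $F$. Take the points of $F$ as the experts, play the mean $x^t$ of $p^t$, and give Algorithm 1 the linear cost with $g^t=\nabla f^t(x^t)$. Since $f^t(x^t)-f^t(x)\le g^t\cdot(x^t-x)$, the same bounds hold.

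This algorithm minimizes one linear function over $F$ per round. It uses gradients only as linear functions and never measures a distance. A single run therefore satisfies Theorem 1 for every Euclidean norm on the space at once, with gradients measured in the dual norm.

## 5 Related Work

The closest model is that of Hazan, Koren, Livni and Mansour [12], who also study experts with an unobserved linear embedding. They measure structure by the rank $d$ of the cost matrix and obtain regret $O(d\sqrt T)$. Other bounds that avoid $N$ depend on the number of distinct cost histories [9] or on their covering number [8]. Under Definition 3, each of these quantities can be as large as $T$, so those bounds need not be sublinear. Anderson and Leith [1] compare exponential weights on the vertices with lazy gradient descent on particular polytopes. We know of no earlier determination of the regret when only norms are bounded and the embedding is hidden.

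Assos et al. [3] learn online with best-response oracles, and identify threshold patterns, like the staircase in Appendix A, as the obstacle. For binary-valued classes of finite Littlestone dimension, their regret is smaller for large $T$ than the bound in Theorem 4, but their agnostic learners make many oracle calls per round. For real-valued games they compute equilibria, with a bound exponential in a sequential dimension. Theorem 4 bounds the regret against arbitrary real-valued sequences with one weighted best response per round. Perturbed leaders [13] and online Frank–Wolfe [11] also use one linear optimization per round, but they need the embedding to form their queries.

Our analytic tools are classical. The logarithmic growth of triangular truncation, and its connection with the Hilbert matrix, are due to Kwapień and Pełczyński [14]. The constant $1/\pi$ appears in [2, 15]. Lemma 3 is a form of Mathias's circulant construction [15], arranged to control the diameter. Appendix C uses Petermichl's idea of recovering the Hilbert kernel by averaging over dyadic grids [16]. Its estimate is related to the characterization of super-reflexive spaces by the growth of finite Hilbert matrices [17].

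Appendix B uses nested exponential weights as in [5], a second-order correction as in [7], and blocks of random signs as in [4].

## 6 Conclusions and Future Work

An experts algorithm can have a guarantee that depends only on the diameter and the gradient length. The best such guarantee is $(\pi/\sqrt2+o(1))\|F\|\,\|\nabla c\|\,T/\ln T$, and Theorem 3 gives the optimal rate for every number of vertices.

The leading constants in Theorem 3 remain open. We also do not know how much advice about the polytope is needed to return to $\sqrt T$. Proposition 1 rules out a prior for exponential weights with a fixed rate, but it does not cover other ways of using a prior.

## A Proof of the Sharp Lower Bound

### A.1 A Motivating Example

Suppose a large group of experts has been best in every round so far. The adversary picks a small part of the group on which the algorithm has put little weight, and charges everyone else a little more. Repeating this makes the algorithm pay the extra charge almost every time, while some expert never pays it.

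If we sort the experts by the time at which they leave the group, the cost matrix is a staircase. We need to know how high its step can be under a hidden geometry.

### A.2 A Geometric Lemma

**Lemma 3** *For every $K\ge1$ there are unit vectors $x_1,\dots,x_{K+1}$ and $q_1,\dots,q_K$, and a positive number $\Lambda_K=\frac2\pi\ln K+O(1)$, such that $\|x_j-x_k\|\le\sqrt2$ for all $j,k$, and*
$$\Lambda_K\,q_t\cdot x_k=\begin{cases}+1&k\le t,\\-1&k>t.\end{cases}$$

**Proof:** For $j=1,\dots,2K$, let
$$\theta_j=\frac{(2j-1)\pi}{2K},\qquad\omega_j=\frac1{2K\sin(\theta_j/2)}>0,\qquad\Lambda_K=\sum_j\omega_j.$$
By symmetry, and since $1/\sin x=1/x+O(1)$ on $(0,\pi/2]$,
$$\Lambda_K=\frac4\pi\sum_{j=1}^K\frac1{2j-1}+O(1)=\frac2\pi\ln K+O(1).$$
Define unit vectors in $\mathbb R^{4K}$ by giving their $j$th pairs of coordinates:
$$(x_k)_j=\sqrt{\frac{\omega_j}{\Lambda_K}}\,\bigl(\cos k\theta_j,\ \sin k\theta_j\bigr),\qquad(q_t)_j=\sqrt{\frac{\omega_j}{\Lambda_K}}\,\bigl(\sin((t+\tfrac12)\theta_j),\ -\cos((t+\tfrac12)\theta_j)\bigr).$$
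Then $\Lambda_K\,q_t\cdot x_k=\sum_j\omega_j\sin((t-k+\frac12)\theta_j)$. We have $\sum_j\cos l\theta_j=0$ for $0<l<2K$. So for integers $0\le m<K$,
$$\sum_j\omega_j\sin((m+\tfrac12)\theta_j)=\frac1{2K}\sum_j\Bigl(1+2\sum_{l=1}^m\cos l\theta_j\Bigr)=1.$$
Since sine is odd, this gives both signs.

For the distances, write $\Lambda_K\,x_j\cdot x_k=C(|j-k|)$, where $C(m)=\sum_j\omega_j\cos m\theta_j$. Every term of $C(K)$ is zero. For $0\le m<K$, put $\alpha=(m+\frac12)\pi/(2K)$. Then
$$C(m)-C(m+1)=\frac1K\sum_{j=1}^{2K}\sin((2j-1)\alpha)=\frac{\sin^2(2K\alpha)}{K\sin\alpha}>0.$$
Hence $C(m)\ge0$ for $0\le m\le K$. Unit vectors with a nonnegative inner product are at distance at most $\sqrt2$. ∎

### A.3 Completing the Proof

Each of our adversaries builds nested sets of experts $S_0\supseteq S_1\supseteq\dots\supseteq S_K\ne\emptyset$, where $S_0$ contains everyone. The **exit time** $k(i)$ is the first $k$ with $i\notin S_k$, or $K+1$ if there is none.

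The geometry will be assigned after the exit times are known. This is legitimate because the algorithm is deterministic and sees only costs, so it behaves identically when the finished sequence is fixed in advance.

**Proof (of Theorem 2):** Let $N=T^T$ and $\epsilon=1/(\sqrt2\Lambda_T)$. In round $t$, split $S_{t-1}$ into $T$ equal parts, and let $S_t$ be a part with $p^t(S_t)\le1/T$. Charge $-\epsilon$ on $S_t$ and $+\epsilon$ elsewhere.

By Lemma 3 with $K=T$, these costs have the hidden geometry $v_i=x_{k(i)}/\sqrt2$, $g^t=q_t$, which satisfies $\|F\|,\|\nabla c\|\le1$. The regret against the expert in $S_T$ is at least
$$2\epsilon\left(1-\frac1T\right)T=\frac{\sqrt2\,(T-1)}{\Lambda_T}=\left(\frac\pi{\sqrt2}+o(1)\right)\frac T{\ln T}.\qquad∎$$

## B Proof of the Bounds for $N$ Vertices

### B.1 Two More Adversaries

**Lemma 4** $V(T,N)=\Omega(\min\{T/\ln T,\ \ln N\})$.

**Proof:** Let $m=\max\{4,\lceil\ln T\rceil\}$ and $\epsilon=1/(\Lambda_T+2m)$. Suppose first that $N\ge me^{3T/m}$.

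In round $t$, form $S_t$ by removing from $S_{t-1}$ its $\lceil|S_{t-1}|/m\rceil$ most probable experts. While $|S_{t-1}|\ge m$, this retains a fraction at least $1-2/m\ge e^{-3/m}$. By induction, $|S_t|\ge Ne^{-3t/m}\ge m$ throughout.

Charge $-\epsilon/2$ on $S_t$ and $\epsilon/2$ elsewhere, plus an additional $\epsilon m$ to the experts just removed. These costs have the hidden geometry
$$v_i=\tfrac12\,(x_{k(i)},\,e_{k(i)}),\qquad g^t=\epsilon\,(\Lambda_Tq_t,\ 2m\,e_t),$$
which satisfies $\|F\|,\|\nabla c\|\le1$. The experts just removed have probability at least $p^t(S_{t-1})/m$. So the regret against a member of $S_T$ grows in each round by at least
$$\epsilon\,(1-p^t(S_{t-1}))+\epsilon m\cdot p^t(S_{t-1})/m=\epsilon.$$
Thus there is an absolute constant $C$ such that $V(T,N)=\Omega(T/\ln T)$ whenever $\ln N\ge CT/\ln T$.

If this condition fails, take the largest integer $T'\in[2,T]$ with $\ln N\ge CT'/\ln T'$. By maximality, $T'/\ln T'=\Omega(\ln N)$, so $V(T,N)\ge V(T',N)=\Omega(\ln N)$. If there is no such $T'$, then $N$ is bounded by a constant, and $V(T,N)\ge V(1,2)\ge1/2$ suffices. ∎

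**Lemma 5** *If $K=\lfloor\log_2N\rfloor\le T$, then $V(T,N)=\Omega(\sqrt{T\ln N}/\ln\ln N)$.*

**Proof:** Use $2^K$ experts and $K$ blocks of $B=\lfloor T/K\rfloor$ rounds. Let $\epsilon=1/(\Lambda_K+3)$.

Before block $k$, split $S_{k-1}$ into halves. In each round of the block, draw a fresh uniform sign $\sigma_t$. Charge $\sigma_t\epsilon$ to the first half, $-\sigma_t\epsilon$ to the second, and zero outside $S_{k-1}$. At the end of the block, let $S_k$ be a half with the smaller total cost.

For every outcome of the signs, the cost of $i$ in a round $t$ of block $k$ is $0$, $\tau_t\epsilon$ or $-\tau_t\epsilon$, according as $k(i)<k$, $k(i)=k$ or $k(i)>k$. Here $\tau_t$ is a sign that does not depend on $i$. So every outcome has the hidden geometry
$$v_i=(\tfrac12x_{k(i)},\ \tfrac12e_{k(i)},\ 1),\qquad g^t=\tau_t\epsilon\,(\Lambda_Kq_k,\ 2e_k,\ -\tfrac12),$$
which satisfies $\|F\|,\|\nabla c\|\le1$.

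The algorithm's expected cost is zero. A sum $X$ of $B$ independent signs has $\mathbf E|X|\ge(\mathbf EX^2)^{3/2}/(\mathbf EX^4)^{1/2}\ge\sqrt{B/3}$. So the expert in $S_K$ has expected cost at most $-\epsilon K\sqrt{B/3}\le-\epsilon\sqrt{KT/6}$. Some outcome therefore gives regret at least $\epsilon\sqrt{KT/6}$. ∎

### B.2 Predicting the Costs of Clusters

We turn to the upper bound, with $\|F\|,\|\nabla c\|\le1$. Let $K=\lceil\sqrt{\ln N}\rceil\ge2$. If $K>T$, every algorithm has regret at most $T\le\ln N$, so assume $K\le T$. Append zero costs to obtain $K$ blocks of $B=\lceil T/K\rceil$ rounds, with $T'=KB\le2T$ rounds in all. Put
$$H=H_{K-1},\qquad\delta=1/H,\qquad J=16H^3.$$

For block $k$, define the seminorm
$$\|x\|_k^2=\frac1B\sum_{t\in\text{block }k}(g^t\cdot x)^2\le\|x\|^2.$$
Once the block is over, the algorithm can compute each distance $\|v_i-v_j\|_k$ from the costs alone.

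We maintain partitions $\Pi_1,\dots,\Pi_K$ of the experts into clusters, starting with a single cluster. After block $k$, choose a maximal set of experts whose pairwise $\|\cdot\|_k$-distances exceed $\delta$. Assign every expert to a member of this set within distance $\delta$. Refine $\Pi_k$ by this assignment to obtain $\Pi_{k+1}$.

**Lemma 6** *Each refinement splits a cluster into at most $e^J$ pieces.*

**Proof:** The quadratic form $\|\cdot\|_k^2$ has trace at most one. So at most $4/\delta^2$ of its eigenvalues exceed $\delta^2/4$. Let $P$ be the orthogonal projection onto the corresponding eigenvectors. For $\|x\|\le1$ we have $\|x\|_k^2\le\|Px\|^2+\delta^2/4$.

The projections of the chosen experts are therefore more than $\delta/2$ apart. They lie in a unit ball of dimension at most $4/\delta^2$. Comparing volumes, their number is at most $(1+4/\delta)^{4/\delta^2}\le e^J$. ∎

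Choose a representative in each cluster, and let $r_k(i)$ represent the cluster of $i$ in $\Pi_k$. Define the **center** of $i$ in block $k$ by $z_1(i)=v_{r_1(i)}$ and
$$z_k(i)=\frac1{H_{k-1}}\sum_{j<k}\frac{v_{r_j(i)}}{k-j}\qquad(k\ge2).$$
For $t$ in block $k$, let $m^t(i)=g^t\cdot z_k(i)$. This is a known average of entries of $c^t$, so the algorithm can compute it after round $t$. It is constant on each cluster of $\Pi_k$, and $|c^t(i)-m^t(i)|\le1$.

**Lemma 7** *For every expert $i$,*
$$\sum_{t=1}^{T'}(c^t(i)-m^t(i))^2\le\frac{49\,T'}{H^2}.$$

**Proof:** Let $y_j=v_{r_j(i)}-v_i$, so that $\|y_j\|\le1$, and define $h_k$ as in Lemma 2. Then
$$H_{k-1}\,(z_k(i)-v_i)=h_k+\sum_{j>k}\frac{y_j}{j-k}.$$
For $j>k$, the experts $i$ and $r_j(i)$ share a cluster of $\Pi_{k+1}$, so $\|y_j\|_k\le2\delta$. The last sum thus has seminorm at most $2\delta H=2$. Since also $\|z_k(i)-v_i\|_k\le1$,
$$H\,\|z_k(i)-v_i\|_k\le\|h_k\|+2+(H-H_{k-1}).$$
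Lemma 2 gives $\sum_k\|h_k\|^2\le\pi^2K$. Moreover,
$$\sum_{k=1}^K(H-H_{k-1})^2=\sum_{s,s'=1}^{K-1}\frac1{\max\{s,s'\}}\le2K.$$
By the triangle inequality in $\mathbb R^K$,
$$H^2\sum_k\|z_k(i)-v_i\|_k^2\le(\pi+2+\sqrt2)^2K\le49K.$$
Multiplying by $B/H^2$ gives the claim. ∎

### B.3 Completing the Proof

There are few clusters, and each expert's costs stay close on average to those of its center. We can therefore learn at one rate between clusters and at another within them.

**Algorithm 2 (Clustered Weights)** *Fix $\alpha>0$ and $0<\beta\le1/2$. In a round $t$ of block $k$, compute*
$$L_i=\sum_{s<t}\Bigl(c^s(i)+\beta\,(c^s(i)-m^s(i))^2\Bigr),\qquad Z_C=\sum_{i\in C}e^{-\beta L_i}\quad(C\in\Pi_k).$$
*Give cluster $C$ probability proportional to $Z_C^{\alpha/\beta}$. Divide it among the members of $C$ in proportion to $e^{-\beta L_i}$.*

**Proof (of Theorem 3):** Consider the potential
$$\Phi=\frac1\alpha\ln\sum_CZ_C^{\alpha/\beta}.$$
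It starts at $(\ln N)/\beta$, and it is always at least $-L_i$ for every $i$. Each piece of a cluster $C$ has weight at most $Z_C$. So by Lemma 6, each refinement raises $\Phi$ by at most $J/\alpha$.

Now fix a round $t$. Let $\bar c_C$ be the algorithm's expected cost given cluster $C$, and let $m_C$ be the common value of $m^t$ on $C$. Apply the inequality $e^{-y-y^2}\le1-y$, valid for $|y|\le1/2$, to $y=\beta(c^t(i)-m_C)$. It shows that the round multiplies $Z_C$ by at most
$$e^{-\beta m_C}\bigl(1-\beta(\bar c_C-m_C)\bigr)\le e^{-\beta\bar c_C}.$$
The numbers $\bar c_C$ lie in an interval of length one. By Hoeffding's lemma, the change in $\Phi$ is at most
$$\frac1\alpha\ln\sum_Cp^t(C)\,e^{-\alpha\bar c_C}\le-\ell_t+\frac\alpha8.$$
Summing over the rounds and applying Lemma 7,
$$R(T)\le\frac{\ln N}\beta+\frac{49\beta T'}{H^2}+\frac{KJ}\alpha+\frac{\alpha T'}8.$$
Choose $\alpha=\sqrt{8KJ/T'}$ and $\beta=\min\{1/2,\ H\sqrt{(\ln N)/T'}\}$. Then
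$$R(T)\le2\ln N+\frac{50\sqrt{T'\ln N}}H+\sqrt{KJT'/2}.$$
Here $H\ge\frac12\ln\ln N$, and
$$KJ=O\bigl(\sqrt{\ln N}\,(\ln\ln N)^3\bigr)=O\bigl(\ln N/(\ln\ln N)^2\bigr).$$
So the regret is $O(\ln N+\sqrt{T\ln N}/\ln\ln N)$. Running whichever of Algorithms 1 and 2 has the better guarantee proves the upper bound.

If $\lfloor\log_2N\rfloor>T$, the lower bound follows from Lemma 4 alone. Otherwise it follows from Lemmas 4 and 5, because $\min\{a,b+c\}\le\min\{a,b\}+c$ for $c\ge0$. ∎

## C Proof of Universal Consistency

We need a substitute for Hilbert's inequality. We obtain one by writing the kernel $1/s$, up to a bounded error, as an average over random binary subdivisions of time. Each subdivision has depth about $\log_2T$, and its left and right turns supply the signs in Definition 5.

**Lemma 8** *Let $T\ge2$, $n=\lceil\log_2T\rceil$ and $w_s=1/s$. For any actions $a_1,\dots,a_T$ and any costs $c^t=-u(\cdot,y_t)$,*
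$$Q\le T\,\bigl(4\rho(n)\ln2+9\bigr).$$

**Proof:** Extend both sequences with period $T$, and to real indices by rounding up. Define
$$G(s)=\frac1T\int_0^Tc^{x+s}(a_x)\,dx,\qquad D(s)=G(s)-G(-s).$$
The function $D$ is linear between consecutive integers, with $D(0)=0$ and $|D|\le2$. For an integer $1\le s<T$, each of $TG(s)$ and $TG(-s)$ is a sum of $T$ terms. Exactly $s$ of these wrap around the period and do not occur in $Q$. Hence
$$\frac QT\le\sum_{s=1}^{T-1}\frac{D(s)}s+2.\tag{2}$$

*One subdivision.* Fix $M>0$. Draw $z$ uniformly from $[0,T)$ and then $\xi$ uniformly from $I_1=[z,z+M)$. Let $I_{j+1}$ be the half of $I_j$ that contains $\xi$. Set $\sigma_j=1$ if it is the left half, and $\sigma_j=-1$ otherwise. Let $f_j$ be the average of $c^x$ over $x\in I_j$.

Given $z$, the signs are independent and uniform, and $f_j$ is a finite mixture of cost functions determined by $\sigma_1,\dots,\sigma_{j-1}$. Replacing $u$ by $-u$ does not change $\rho$. Allowing mixtures does not increase it, since the expectation in Definition 5 is convex in the function chosen after each sign history. Therefore
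$$\mathbf E\sum_{j=1}^n\sigma_jf_j(a_\xi)\le\rho(n).$$

Let $m=M/2^{j-1}$ be the length of $I_j$, and let $\chi$ be $1$ on $[0,m/2)$ and $-1$ on $[m/2,m)$. The left endpoint of $I_j$ is uniform modulo $T$, and the position of $\xi$ within $I_j$ is uniform and independent of that endpoint. Thus
$$\mathbf E\,\sigma_jf_j(a_\xi)=\frac1{m^2}\int_0^m\!\!\int_0^m\chi(q)\,G(p-q)\,dp\,dq=\int_0^m\frac{\min\{s,m-s\}}{m^2}\,D(s)\,ds.$$
The last step uses $\int_0^{m-s}\chi=\min\{s,m-s\}=-\int_s^m\chi$.

*Averaging over subdivisions.* Let $L=2^n$. Sum the last identity over $j$, and integrate over $M\in[L/2,L]$ against $4\,dM/M$. The lengths $m$ then cover $[1,L]$ exactly once, so
$$\int_0^L\kappa(s)D(s)\,ds\le4\rho(n)\ln2,\qquad\text{where}\quad\kappa(s)=4\int_1^L\frac{(\min\{s,m-s\})_+}{m^3}\,dm.\tag{3}$$
Exchanging the order of integration gives $\int_0^L\kappa=\ln L$. Extending the integral over $m$ to $(0,\infty)$ gives $\kappa(s)\le1/s$. Bounding its numerator by $s$ gives $\kappa(s)\le2s$.

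*Returning to integers.* Let $\psi_s(x)=(1-|x-s|)_+$. For integers $1\le s\le L$, define
$$\lambda_s=\int_0^L\psi_s(x)\kappa(x)\,dx,\qquad\mu_s=\int_0^\infty\frac{\psi_s(x)}x\,dx,\qquad\nu_s=\frac{\mathbf 1[s<T]}s.$$
Since $D$ is piecewise linear and $D(0)=0$, the left side of (3) equals $\sum_s\lambda_sD(s)$. We have $\lambda_s\le\mu_s$, and Jensen's inequality gives $\nu_s\le\mu_s$. The total masses satisfy
$$\sum_s\mu_s\le1+\ln(L+1),\qquad\sum_s\nu_s\ge\ln T,\qquad\sum_s\lambda_s\ge\ln L-\int_0^12x(1-x)\,dx=\ln L-\tfrac13.$$
Since $L+1\le\frac32L$ and $L+1\le2T$,
$$\sum_s|\nu_s-\lambda_s|\le\sum_s(\mu_s-\nu_s)+\sum_s(\mu_s-\lambda_s)\le\tfrac73+\ln3<\tfrac72.$$
Hence $\sum_s\nu_sD(s)\le4\rho(n)\ln2+7$, and (2) finishes the proof. ∎

**Proof (of Theorem 4):** Lemma 1 with $b=\delta=1$, together with Lemma 8, gives $H_{T-1}R(T)\le T(4\rho(n)\ln2+12)$. Now use $H_{T-1}\ge\ln T$ and $12/\ln2<18$. ∎

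**Proof (of Corollary 1):** Suppose $\rho(n)/n\to0$. By Theorem 4, for all large $T$ the mixed actions have regret at most $\epsilon T/2$ on every sequence.

We pass to realized actions as in Appendix C of [19]. Their regret differs from that of the mixed actions by a martingale whose increments have absolute value at most 2. By Azuma's inequality, this martingale exceeds $\epsilon T/2$ with probability at most $e^{-\epsilon^2T/32}$. These bounds are summable over $T$ and do not depend on the environment. Universal consistency follows.

Now suppose the game is reversible and some behavior is universally consistent. Regret never exceeds $2n$ in $n$ rounds. So for all large $n$, that behavior has expected regret at most $3\epsilon n$ on every fixed sequence.

Take any choice of the $y_j$ in Definition 5. Let the environment play $y_j$ when $\sigma_j=1$ and its reverse otherwise. The behavior's expected utility is zero, so its expected regret is exactly the expectation in that definition. Hence $\rho(n)\le3\epsilon n$ for all large $n$. Since $\epsilon$ is arbitrary, the first part applies. ∎

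Finally, we show that the rate is tight. Fix $\gamma\in[\frac12,1)$. In games with $\rho(n)\le n^\gamma$ for all $n$, Theorem 4 gives regret $O(T(\ln T)^{\gamma-1})$.

Given any experts algorithm, run the adversary of Appendix A.3 with utility $\epsilon=(2\ln(T+1))^{\gamma-1}$ on $S_t$ and zero elsewhere. This defines a game with $Y=\{1,\dots,T\}$ in which the player's actions have only $T+1$ distinct payoff functions. For $M$ functions bounded in absolute value by $\epsilon$, the finite class bound [18] gives $\rho(n)\le\epsilon\sqrt{2n\ln M}$. So for all $n$,
$$\rho(n)\le\epsilon\min\left\{n,\ \sqrt{2n\ln(T+1)}\right\}\le n^\gamma.$$
The algorithm's regret in this game is at least $\epsilon(T-1)=\Omega(T(\ln T)^{\gamma-1})$, which matches Theorem 4.
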